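# On the posterior distribution of random means: a Cifarelli–Regazzini identity without conjugacy

Claude

*Autonomous unpublished manuscript*

The law of a mean of the Dirichlet process is described by the Cifarelli–Regazzini identity, which conjugacy carries over to the posterior. Normalized random measures with independent increments (NRMI's) are typically not conjugate. We show that conjugacy nevertheless survives at the level of means. If the Lévy density is hyperbolically completely monotone, then the posterior law of every mean, given $n$ observations, is exactly that of a Dirichlet mean with total mass $n$. The condition allows arbitrary non-homogeneity and covers the generalized gamma and extended gamma NRMI's. It is also necessary, if the property is to hold for all multiples of the intensity. As consequences we obtain unimodality of the posterior, an explicit finite-sample normal approximation in total variation, and a Bernstein–von Mises-type theorem under an arbitrary sampling distribution.

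*Keywords:* Bayesian nonparametrics; Bernstein–von Mises theorem; Cifarelli–Regazzini identity; hyperbolic complete monotonicity; means of random probability measures; normalized random measures; posterior distribution

## 1. Introduction

The mean is one of the few functionals of a nonparametric prior whose law can be studied exactly. The theory goes back to Cifarelli and Regazzini [6], who expressed a generalized Stieltjes transform of the mean of a Dirichlet process through the logarithmic potential of its base measure. Since that process is conjugate, one identity serves for both prior and posterior. The laws obeying it, known as Dirichlet means, have a rich structure. For instance, the base measure can be recovered from the law [13], and Mergny [24] has recently proved that the class is closed under convolution. Related identities hold for the two-parameter Poisson–Dirichlet process [9, 18, 28], where they rest on the scaling property of stable laws.

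For other normalized random measures with independent increments (NRMI's) [26], scaling is unavailable and conjugacy is lost [17]. James, Lijoi and Prünster [20] determined the posterior distribution of their means in terms of oscillatory integrals, from which it is hard to read off its shape or spread. They also raised the problem of proving Bernstein–von Mises theorems for general NRMI's. Such theorems are known for the two-parameter Poisson–Dirichlet process [12, 16] and for the generalized gamma NRMI [29]. They are statements of weak convergence for specific homogeneous priors.

We identify an infinite-dimensional class of NRMI's, defined by hyperbolic complete monotonicity of the Lévy density, for which every posterior mean is a Dirichlet mean with total mass equal to the sample size. The class contains all the NRMI's worked out in [20], and we prove that the property characterizes it. The base measure of the Dirichlet mean depends nonlinearly on the integrand, but it is dominated in the convex order by the predictive distribution. This yields a normal approximation with universal constants and settles the problem of [20] for bounded means throughout the class, with no homogeneity assumption.

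The proof starts from a positive representation of the squared modulus of a complex transform. The device of multiplying a transform by a second copy of itself is Bondesson's [3, 4]; see [21] for recent work on the real line, and [5] for a related link between two independent Dirichlet means and the Dirichlet variance. The order properties are modelled on those of the roots of hyperbolic polynomials [14, 15].

Section 2 fixes the notation and defines the class of priors. Section 3.1 contains the identity and the order properties, and Section 3.2 the converse. Section 4 gives examples and develops the finite-sample and asymptotic consequences. The proofs are collected in the Appendix.

## 2. Preliminaries and basic definitions

Let $\mathbb X$ be a Polish space and $\mathbb R^+=(0,\infty)$. Let $\tilde\mu$ be a completely random measure (CRM) on $\mathbb X$, without drift or fixed atoms, with intensity $\nu(\mathrm dv,\mathrm dx)=\rho(\mathrm dv|x)\alpha(\mathrm dx)$. Here $\alpha$ is non-null, non-atomic and $\sigma$-finite. We assume that $\rho(\mathbb R^+|x)=\infty$ and $\int\min\{v,1\}\rho(\mathrm dv|x)<\infty$ for every $x$. For a function $w$ on $\mathbb X$, set

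$$\psi(w)=\int_{\mathbb R^+\times\mathbb X}\big(1-\mathrm e^{-vw(x)}\big)\,\nu(\mathrm dv,\mathrm dx),\tag{1}$$

and suppose that $\psi(u)<\infty$ for constants $u>0$. Then $T=\tilde\mu(\mathbb X)$ is a.s. positive and finite, and $\tilde P=\tilde\mu/T$ is an NRMI. It is *homogeneous* if $\rho$ does not depend on $x$. We write $\tilde P(g)=\int g\,\mathrm d\tilde P$. Integrands are always assumed measurable with $\psi(|g|)<\infty$, which is equivalent to $\tilde P(|g|)<\infty$ a.s. [26]. Complex powers and logarithms are principal.

Given $\tilde P$, let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. from $\tilde P$, with distinct values $X_1^*,\dots,X_k^*$ of multiplicities $n_1,\dots,n_k$. For complex $w$ with $\inf\operatorname{Re}w>0$, put

$$D(w)=\int_0^\infty u^{n-1}\mathrm e^{-\psi(uw)}\prod_{j=1}^k\tau_{n_j}\big(uw(X_j^*)\,|\,X_j^*\big)\,\mathrm du,\tag{2}$$

where $\tau_m(u|x)=\int v^m\mathrm e^{-uv}\rho(\mathrm dv|x)$.

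We use the posterior analysis of [19]. For each partition of $\{1,\dots,n\}$, the distinct values have density $D(1)/\Gamma(n)$ with respect to $\alpha^k$. We therefore consider only samples with $D(1)<\infty$, which is no restriction in the homogeneous case. Let $U_n$ have density proportional to the integrand of $D(1)$. Given $\mathbf X$ and $U_n=u$, the measure $\tilde\mu$ is a CRM with intensity $\mathrm e^{-uv}\nu(\mathrm dv,\mathrm dx)$ plus independent jumps $J_j$ at the points $X_j^*$. The law of $J_j$ is proportional to $v^{n_j}\mathrm e^{-uv}\rho(\mathrm dv|X_j^*)$. This version of the posterior is fixed throughout.

Equivalently, with $\mu_{\mathbf v}=\tilde\mu+\sum_jv_j\delta_{X_j^*}$,

$$\mathbb E[f(U_n,\tilde\mu)|\mathbf X]=\frac1{D(1)}\int\mathbb E\big[f(u,\mu_{\mathbf v})\,u^{n-1}\mathrm e^{-u\mu_{\mathbf v}(\mathbb X)}\big]\,\mathrm du\prod_{j=1}^kv_j^{n_j}\rho(\mathrm dv_j|X_j^*).\tag{3}$$

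Hence, given $\mathbf X$, the variable $U_nT$ is independent of $\tilde\mu$ and has the gamma law with shape $n$ and unit scale. Moreover,

$$\mathbb E[\tilde P(w)^{-n}|\mathbf X]=\frac{\Gamma(n)}{D(1)}\int\mathbb E[\mu_{\mathbf v}(w)^{-n}]\prod_{j=1}^kv_j^{n_j}\rho(\mathrm dv_j|X_j^*)=\frac{D(w)}{D(1)}.\tag{4}$$

The predictive distribution is $\hat P=\mathbb E[\tilde P|\mathbf X]$. It has atoms $p_j=\hat P(\{X_j^*\})$ and a non-atomic part of mass $p_0=1-\sum_jp_j$. By the independence just noted,
$$np_j=\mathbb E[U_nJ_j|\mathbf X],\qquad np_0=\mathbb E[U_n\psi'(U_n)|\mathbf X].$$

Next, let $\theta>0$ and let $H$ be a probability measure on $\mathbb R$ with $\int\log(1+|t|)H(\mathrm dt)<\infty$. A Dirichlet process $Q$ with parameter $\theta H$ has an a.s. finite mean [10], whose law we denote by $\mathscr M(\theta,H)$. We write $\mathscr M_\theta$ for the class of these laws, the *Dirichlet means of order* $\theta$. When $H$ has a second moment, $\mathscr M(\theta,H)$ has the same expectation as $H$ and variance $\operatorname{Var}(H)/(\theta+1)$. The Cifarelli–Regazzini identity [6, 23] reads

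$$\mathbb E[Q(w)^{-\theta}]=\exp\Big\{-\theta\int\log w\,\mathrm dH\Big\}\tag{5}$$

whenever $\inf\operatorname{Re}w>0$ and $\int\log|w|\,\mathrm dH<\infty$.

Finally, let $\mathscr H$ be the class of positive functions $f$ on $\mathbb R^+$ such that

$$-\frac{vf'(v)}{f(v)}=\gamma+\eta(v),\qquad\eta(v)=cv+\int_{\mathbb R^+}\frac v{v+b}\,\Lambda(\mathrm db),\tag{6}$$

where $\gamma,c\ge0$ and $\Lambda$ is a measure with $\int(1+b)^{-1}\Lambda(\mathrm db)<\infty$. Such an $f$ is completely monotone, because $-f'/f$ is. The function $\eta$ is concave and nondecreasing, with $\eta(0+)=0$.

**Definition 2.1.** *An NRMI is termed hyperbolic if $\rho(\mathrm dv|x)=v^{-1}\kappa(v|x)\,\mathrm dv$ with $\kappa(\cdot|x)\in\mathscr H$ for every $x$.*

We write $\gamma(x)$ and $\eta(v|x)$ for the corresponding quantities in (6). Since $\kappa(v|x)\ge\kappa(1|x)v^{-\gamma(x)}$ on $(0,1)$, one has $\gamma(x)<1$.

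To explain the name, recall from [3] that a positive function is *hyperbolically completely monotone* (HCM) if it is a pointwise limit of functions $Cv^a\prod_i(v+b_i)^{-a_i}$, with $a\in\mathbb R$ and $a_i,b_i>0$. Members of $\mathscr H$ are HCM. Conversely, if $\kappa$ is HCM, then $-v\kappa'/\kappa$ is nondecreasing and extends to a Pick function on $\mathbb C\setminus(-\infty,0]$. Infinite activity forces it to be nonnegative, which gives (6) by [27], Theorem 6.2. Thus an NRMI is hyperbolic exactly when its Lévy densities are HCM.

A *generalized gamma convolution* (GGC) is a weak limit of sums of independent gamma variables. We use two facts from [3], Theorems 3.1.1 and 5.1.2:

- (B1) An infinitely divisible law on $[0,\infty)$ with Lévy density $v^{-1}\kappa(v)$, where $\kappa$ is completely monotone, is a GGC.
- (B2) A law with an HCM density is a GGC.

## 3. Posterior distribution of means

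### 3.1. Means of hyperbolic NRMI's

The main result holds for every sample and for every mean that exists.

**Theorem 3.1.** *Let $\tilde P$ be a hyperbolic NRMI, $n\ge1$ and $g:\mathbb X\to\mathbb R$. There is a unique probability measure $H_g$, depending on $\mathbf X$, such that the posterior law of $\tilde P(g)$ is $\mathscr M(n,H_g)$. Equivalently,*

$$\mathbb E\big[(z+\mathrm i\tilde P(g))^{-n}\,\big|\,\mathbf X\big]=\exp\Big\{-n\int\log(z+\mathrm it)\,H_g(\mathrm dt)\Big\},\qquad\operatorname{Re}z>0.\tag{7}$$

*At each continuity point $\sigma$,*

$$H_g((-\infty,\sigma])=\frac12+\frac1{n\pi}\lim_{y\downarrow0}\arg D\big(y+\mathrm i(g-\sigma)\big),\tag{8}$$

*where the argument is continuous in $y$ and tends to $0$ as $y\to\infty$.*

Unlike in the conjugate case, $H_g$ need not be the image under $g$ of a fixed measure. The next result supplies a substitute for this.

**Theorem 3.2.** *Let $\tilde P$ be a hyperbolic NRMI.*

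(i) *If $g_1\le g_2$, then $H_{g_1}$ is stochastically smaller than $H_{g_2}$.*

(ii) *If $\hat P(|g|)<\infty$, then $H_g$ has expectation $\hat P(g)$ and, for every convex $\varphi:\mathbb R\to\mathbb R$,*

$$\int\varphi\,\mathrm dH_g\le\hat P(\varphi\circ g).\tag{9}$$

*Remark 3.1.* The order $n$ cannot be raised uniformly over the class. For a Dirichlet prior of total mass $a$, the posterior variance of $\tilde P(B)$ is $\hat P(B)\hat P(B^c)/(n+a+1)$. A member of $\mathscr M_\theta$ on $[0,1]$ with the same expectation has variance at most $\hat P(B)\hat P(B^c)/(\theta+1)$. Hence $\theta\le n+a$, and $a$ can be arbitrarily small.

*Remark 3.2.* If the law of $\tilde\mu$ is reweighted by an integrable factor $T^{-\theta}$, the proof of Theorem 3.1 gives posterior Dirichlet means of order $n+\theta$, provided that this number is positive. The two-parameter Poisson–Dirichlet process arises in this way from the stable CRM.

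### 3.2. A characterization

The analytic condition in Definition 2.1 is forced by the conclusion of Theorem 3.1. In the next statement $\rho(\cdot|x)$ is not assumed to have a density.

**Theorem 3.3.** *For an intensity $\nu$ as in Section 2, the following are equivalent.*

(a) *For $\alpha$-almost every $x$, $\rho(\mathrm dv|x)=v^{-1}\kappa(v|x)\,\mathrm dv$ with $\kappa(\cdot|x)\in\mathscr H$.*

(b) *For all integers $a,n\ge1$ and every Borel set $B$, under the NRMI with intensity $a\nu$ the posterior law of $\tilde P(B)$, given $n$ observations, belongs almost surely to $\mathscr M_n$.*

Conjugacy of the whole random measure singles out the Dirichlet process among homogeneous NRMI's [17]. Theorem 3.3 shows that its counterpart for means singles out the HCM Lévy densities.

## 4. Applications

### 4.1. Extended gamma, generalized gamma and other NRMI's

An NRMI with $\kappa(v|x)\propto v^{-\gamma(x)}\mathrm e^{-\beta(x)v}$ is hyperbolic. This includes the extended gamma, generalized gamma, inverse Gaussian and stable NRMI's, with parameters depending on $x$ in any admissible way. Further examples are the heavy-tailed $\kappa(v)=v^{-\gamma}(1+v)^{-c}$ of [2] and $\kappa(v)=v^{-\gamma}\exp(-v^r)$ with $0<r\le1$.

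On the other hand, property (b) fails for CRM's with bounded jumps. It also fails for the generalized Dirichlet process [22] with $\kappa(v)=\mathrm e^{-v}+\mathrm e^{-2v}$, since $\kappa'/\kappa$ has a pole at $\mathrm i\pi$.

For the homogeneous $\gamma$-stable NRMI, Theorem 3.1 follows from known identities [18, 28]. In that case
$$nH_g=\sum_j(n_j-\gamma)\delta_{g(X_j^*)}+k\gamma\,\mathscr L(\tilde P(g)),$$
where $\mathscr L(\tilde P(g))$ is the prior law.

For an example without scaling, take the extended gamma NRMI considered in [20], Section 4.1. There $\kappa(v|x)=\mathrm e^{-\beta(x)v}$ with $\beta=\beta_1$ on $A$ and $\beta=\beta_2$ on $A^c$. Also $\alpha(A)=\alpha(A^c)=1$, $n=1$ and $X_1\in A$. If $w$ equals $w_1$ on $A$ and $w_2$ on $A^c$, then
$$D(w)\propto\frac{r-1-\log r}{w_2(r-1)^2},\qquad r=\frac{\beta_2w_1}{\beta_1w_2}.$$
For $g=\mathbb 1_A$ and $0<\sigma<1$, formula (8) gives
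$$H_g([0,\sigma])=\frac12-\frac1\pi\arctan\frac{1+R+\log R}\pi,\qquad R=\frac{\beta_2(1-\sigma)}{\beta_1\sigma}.$$

### 4.2. Shape, spread and normal approximation

From now on $\tilde P$ is hyperbolic, and $\hat g=\hat P(g)$ and $s^2$ denote the posterior expectation and variance of $\tilde P(g)$. The first result transfers to the posterior a classical property of B-splines [7], which are Dirichlet means of integer order.

**Proposition 4.1.** *Let $f_y$ be the density of the posterior law of $\tilde P(g)$ convolved with the Cauchy law of scale $y>0$. For $j\le n-1$, the derivative $f_y^{(j)}$ has exactly $j$ real zeros. If $n\ge2$, the posterior law of $\tilde P(g)$ is unimodal.*

Thus two observations are enough to remove any multimodality from the prior law of a mean.

**Proposition 4.2.** *If $\hat P(g^2)<\infty$, then*

$$\sum_{j=1}^k\frac{np_j^2}{n_j}\big(g(X_j^*)-\hat g\big)^2\le(n+1)s^2\le\hat P\big((g-\hat g)^2\big).\tag{10}$$

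*If $0\le g\le1$ and $0<\hat g<\sigma<1$, then*

$$\mathbb P[\tilde P(g)\ge\sigma|\mathbf X]\le\Big(\frac\sigma{\hat g}\Big)^{n\hat g}\Big(\frac{1-\sigma}{1-\hat g}\Big)^{n(1-\hat g)}\le\mathrm e^{-2n(\sigma-\hat g)^2}.\tag{11}$$

Let $d_{\rm TV}$ denote the supremum distance over Borel sets. The constants in the next bound depend neither on the prior nor on the data.

**Theorem 4.1.** *If $\hat P(g^4)<\infty$ and $s>0$, then*

$$d_{\rm TV}\big(\mathscr L(\tilde P(g)|\mathbf X),\,\mathrm N(\hat g,s^2)\big)\le\frac2{\sqrt n}\,\frac{\{\hat P((g-\hat g)^4)\}^{1/2}}{ns^2}+\frac4n.\tag{12}$$

By (10), the right-hand side can be bounded in terms of the predictive distribution and the multiplicities alone.

### 4.3. Frequentist asymptotics

The predictive weights are close to those of a Poisson–Dirichlet rule with the location-dependent discount $\gamma(x)$.

**Proposition 4.3.** *Set $\Delta_j=n_j-\gamma(X_j^*)-np_j$. Then $\Delta_j\ge0$ and, for every $L>0$,*

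$$\sum_{j=1}^k\Delta_j\le1+\psi(\mathrm eL)+\sum_{j=1}^k\min\big\{n_j,\ \eta(n_j/L\,|\,X_j^*)\big\}.\tag{13}$$

Now let the observations be i.i.d. from an arbitrary distribution $P_{\rm tr}$, with non-atomic component $P^c_{\rm tr}$. We assume only that the posterior is defined, that is, $D(1)<\infty$ a.s. for every $n$. Put $\bar g_n=n^{-1}\sum_ig(X_i)$.

**Theorem 4.2.** *Let $g$ be bounded, with variance $\sigma_{\rm tr}^2>0$ under $P_{\rm tr}$. The following hold almost surely.*

(i) *The sequence $ns^2$ is eventually bounded away from $0$ and $\infty$, and*
$$d_{\rm TV}\big(\mathscr L(\tilde P(g)|\mathbf X),\,\mathrm N(\hat g,s^2)\big)=O(n^{-1/2}).$$

(ii) *One has $p_0\to\int\gamma\,\mathrm dP^c_{\rm tr}$. If this limit is zero, in particular if $P_{\rm tr}$ is discrete, then $\hat g\to P_{\rm tr}(g)$ and $ns^2\to\sigma^2_{\rm tr}$.*

(iii) *If $p_0=o(n^{-1/2})$, then*

$$d_{\rm TV}\big(\mathscr L(\tilde P(g)|\mathbf X),\,\mathrm N(\bar g_n,\sigma^2_{\rm tr}/n)\big)\to0.\tag{14}$$

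(iv) *Suppose that $\tilde P$ is homogeneous. Then (14) holds if $k=o(\sqrt n)$. If $\gamma>0$, $P_{\rm tr}$ is discrete and $k/\sqrt n\not\to0$, then (14) fails for some indicator function.*

For an extended gamma NRMI with finite $\alpha$, one has $np_0\le\sup_uu\psi'(u)\le\alpha(\mathbb X)$, so (14) holds under every $P_{\rm tr}$. Part (iv) shows that the criterion found for particular priors in [12, 29] governs all homogeneous hyperbolic NRMI's with $\gamma>0$.

## 5. Concluding remarks

A mean of a mixture of NRMI is a mean of the mixing measure [20]. Its posterior law is therefore an average, over the latent variables, of Dirichlet means of order $n$. Averaging (12) bounds the error made by drawing the latent variables from a marginal sampler and then drawing the mean from a normal law, with no truncation of the CRM. A Bernstein–von Mises theorem for mixtures would also require control of the latent variables, which is not attempted here.

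Two limitations should be noted. Theorem 3.1 concerns one real mean at a time, and does not assert that a vector of means is a multivariate Dirichlet mean. Also, the proof of Theorem 3.3 uses large multiples of $\nu$, and we do not know whether $a=1$ would suffice in (b).

## Appendix

We begin with two lemmas. The first restates the standard Nevanlinna description of Dirichlet means.

**Lemma A.1.** *Let $\theta>0$, let $M$ be a real random variable and put $F(z)=\mathbb E[(z+\mathrm iM)^{-\theta}]$. The law of $M$ is $\mathscr M(\theta,H)$ for some $H$ if and only if*

$$|F(z+h)|\le|F(z)|\qquad\text{for }\operatorname{Re}z>0,\ h\ge0.\tag{15}$$

*In that case $H$ is unique and is carried by any closed interval that carries $M$. The class $\mathscr M_\theta$ is weakly closed, and $H$ depends weakly continuously on the law of $M$.*

**Proof.** Necessity follows from (5). Assume (15). If $F(z)=0$, then $F(z+h)=0$ for all $h>0$, which contradicts $h^\theta F(z+h)\to1$. So $S=-F'/(\theta F)$ is holomorphic, and $\operatorname{Re}S\ge0$ by (15). Dominated convergence gives $yS(y)\to1$ as $y\to+\infty$. By Nevanlinna's theorem ([1], Chapter 3), $S(z)=\int(z+\mathrm it)^{-1}H(\mathrm dt)$ for a unique probability measure $H$. Thus
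$$\frac{\mathrm d}{\mathrm dy}\log\big(y^\theta|F(y)|\big)=\theta\int\frac{t^2}{y(y^2+t^2)}\,H(\mathrm dt).$$
Integration over $(1,\infty)$ gives $\frac\theta2\int\log(1+t^2)H(\mathrm dt)=-\log|F(1)|<\infty$.

The functions $F(z)$ and $\exp\{-\theta\int\log(z+\mathrm it)H(\mathrm dt)\}$ have the same logarithmic derivative and are both asymptotic to $z^{-\theta}$ at $+\infty$, so they coincide. Since
$$\Gamma(\theta)F(z)=\int_0^\infty r^{\theta-1}\mathrm e^{-rz}\,\mathbb E[\mathrm e^{-\mathrm irM}]\,\mathrm dr,$$
the function $F$ determines the law of $M$. By (5), this law is $\mathscr M(\theta,H)$.

Under weak convergence, $F$ and $F'$ converge pointwise. Hence (15) passes to the limit and $S$ converges, so $H$ converges weakly.

Finally, suppose that $H((-\infty,c))>0$. Then $M\stackrel d=BM_1+(1-B)M_2$ with $M_1<c$, where $B$ is independent of $(M_1,M_2)$ and is either beta distributed or equal to $1$. So $\mathbb P[M<c]>0$. The same argument applies to upper bounds. □

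**Lemma A.2.** *Let $\theta>0$ and let $\xi_1,\dots,\xi_d$ be independent GGC variables with $\mathbb E[(\sum_j\xi_j)^{-\theta}]<\infty$. Put $\Phi(w)=\mathbb E[(\sum_jw_j\xi_j)^{-\theta}]$. Then $|\Phi(w+h)|\le|\Phi(w)|$ whenever $\operatorname{Re}w_j>0$ and $h_j\ge0$ for all $j$.*

**Proof.** First let $\xi_j$ be gamma with shape $a_j$, where $\sum_ja_j>\theta$. Scales can be absorbed into $w_j$ and $h_j$, so we take them equal to one. Then
$$\Gamma(\theta)\Phi(w)=\int_0^\infty u^{\theta-1}\prod_j(1+uw_j)^{-a_j}\,\mathrm du.$$
For $u,v>0$,
$$(1+uw_j)^{-a_j}(1+v\bar w_j)^{-a_j}=\mathbb E\big[\mathrm e^{-\xi_j(uw_j+v\bar w_j+uv|w_j|^2)}\big].$$
With $A=\sum_jw_j\xi_j$ and $C=\sum_j|w_j|^2\xi_j$, it follows that
$$\Gamma(\theta)^2|\Phi(w)|^2=\mathbb E\int_0^\infty\!\!\int_0^\infty(uv)^{\theta-1}\mathrm e^{-uA-v\bar A-uvC}\,\mathrm dv\,\mathrm du.$$
Fubini's theorem applies because the integral of the modulus is at most $\Gamma(\theta)^2\Phi(\operatorname{Re}w)^2$. Integrating in $v$ turns the double integral into
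$$\Gamma(\theta)\int_0^\infty u^{\theta-1}\mathrm e^{-uA}(\bar A+uC)^{-\theta}\,\mathrm du.$$

Rotate the path to the ray $u=t/A$, $t>0$. This is allowed because $uA$ and $\bar A+uC$ stay in the sector $|\arg\zeta|\le|\arg A|<\pi/2$ during the rotation. On the new ray, $\bar A+uC=(|A|^2+tC)/A$. Therefore

$$|\Phi(w)|^2=\mathbb E\Big[\Big(\Big|\sum_jw_j\xi_j\Big|^2+G_\theta\sum_j|w_j|^2\xi_j\Big)^{-\theta}\Big],\tag{16}$$

where $G_\theta$ is an independent gamma variable with shape $\theta$ and unit scale. Both terms inside the parentheses are nondecreasing in each $\operatorname{Re}w_j$. This proves the inequality for gamma variables and, by repeating coordinates, for finite sums of them.

In general, take independent sequences of such finite sums converging a.s. to the $\xi_j$, and add an independent $\varepsilon G_{\theta+1}$ to the first coordinate. Let $r=\min_j\operatorname{Re}w_j$. Pass to the limit along the sequences, with the integrable majorant $(r\varepsilon G_{\theta+1})^{-\theta}$. Then let $\varepsilon\downarrow0$, with the majorant $(r\sum_j\xi_j)^{-\theta}$. □

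**Proof of Theorem 3.1.** Let $w$ and $h\ge0$ be constant on the sets of a finite partition $(A_l)$, with $\operatorname{Re}w>0$. The variables $\tilde\mu(A_l)$ are independent and have Lévy densities $v^{-1}\int_{A_l}\kappa(v|x)\alpha(\mathrm dx)$. By (B1), they are GGC's. For $\varepsilon>0$, the finite measure $\mathrm e^{-\varepsilon v}v^{n_j}\rho(\mathrm dv|X_j^*)$ has an HCM density, so by (B2) it is a multiple of a GGC law.

Lemma A.2, with $\theta=n$, therefore applies to the middle term of (4) after insertion of the factors $\mathrm e^{-\varepsilon v_j}$. Its integrability condition follows from $D(1)<\infty$, which also justifies letting $\varepsilon\downarrow0$. We obtain

$$\big|\mathbb E[\tilde P(w+h)^{-n}|\mathbf X]\big|\le\big|\mathbb E[\tilde P(w)^{-n}|\mathbf X]\big|.\tag{17}$$

For simple $g$, take $w=z+\mathrm ig$ and $h$ constant. Lemma A.1 shows that the posterior law of $\tilde P(g)$ is in $\mathscr M_n$.

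For general $g$, choose nondecreasing finite-valued functions $q_l$ on $\mathbb R$, each with finitely many values, such that $|q_l(t)|\le|t|$ and $q_l(t)\to t$. By (3), $\tilde P(|g|)<\infty$ a.s. under the posterior. Hence $\tilde P(q_l\circ g)\to\tilde P(g)$ a.s., and weak closedness gives the first assertion.

By (4) and (7),

$$\arg D\big(y+\mathrm i(g-\sigma)\big)=-n\int\arctan\frac{t-\sigma}y\,H_g(\mathrm dt),\tag{18}$$

and (8) follows as $y\downarrow0$. □

**Proof of Theorem 3.2.** (i) The functions $q_l$ above preserve order, so by Lemma A.1 we may suppose that $g_1$ and $g_2$ are simple. Put $h=g_2-g_1\ge0$ and
$$\phi(\zeta)=D\big(y+\mathrm i(g_1-\sigma)+\zeta h\big).$$
This function is holomorphic near the segment $[0,\mathrm i]$, and it has no zeros there by (7). By (17), $|\phi|$ is nonincreasing in $\operatorname{Re}\zeta$. The Cauchy–Riemann equations then show that $\arg\phi(\mathrm it)$ is nonincreasing in $t\in[0,1]$.

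The argument can be chosen jointly continuous in $(y,t)$ and tending to $0$ uniformly in $t$ as $y\to\infty$. This is the branch used in (8). Hence the distribution function of $H_{g_2}$ lies below that of $H_{g_1}$.

(ii) By Lemma A.1, $H_{g\vee\sigma}$ is carried by $[\sigma,\infty)$. By Tonelli's theorem, its expectation is that of the corresponding Dirichlet mean, namely $\hat P(g\vee\sigma)$. Part (i) gives
$$\int(t-\sigma)_+H_g(\mathrm dt)\le\int(t-\sigma)H_{g\vee\sigma}(\mathrm dt)=\hat P\big((g-\sigma)_+\big).$$
The analogous bound holds for negative parts. So $H_g$ has a finite expectation, which must be $\hat P(g)$. Equality of expectations and the displayed inequalities for all $\sigma$ are equivalent to (9). □

**Proof of Theorem 3.3.** Theorem 3.1 shows that (a) implies (b). For the converse we use the following compactness property.

(C) *If $f_l\in\mathscr H$ satisfy $\sup_lf_l(v_0)<\infty$ and $\inf_lf_l(v_1)>0$ for some $v_0<v_1$, then a subsequence converges locally uniformly to a member of $\mathscr H$.*

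Indeed, (6) says that $-f_l'(v)/f_l(v)=\int_{[0,\infty]}\frac{1+b}{v+b}\lambda_l(\mathrm db)$ for a finite measure $\lambda_l$. This function is nonincreasing, so its value at $v_1$ is at most $\log\{f_l(v_0)/f_l(v_1)\}/(v_1-v_0)$. The masses of the $\lambda_l$ are therefore bounded, and Helly's theorem applies.

*Step 1: a family of functions in $\mathscr H$.* Assume (b). Consider a sample consisting of $m$ copies of $x$ and of single observations $x_1,\dots,x_l$, so that $n=m+l$. Apply (b) to the sets of a countable base of $\mathbb X$, and let these sets shrink to $\{x\}$. By Lemma A.1, the posterior law of $\tilde P(\{x\})$ is $\mathscr M(n,H)$ with $H$ carried by $[0,1]$, for $\alpha^{l+1}$-almost every $(x,x_1,\dots,x_l)$.

In (4), take $w=r>0$ at $x$ and $w=1$ elsewhere. Setting

$$I(r)=\int_0^\infty u^{m-1}\tau_m(ru|x)\,\mathrm e^{-a\psi(u)}\prod_{i=1}^lu\tau_1(u|x_i)\,\mathrm du,\tag{19}$$

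we find from (5) that $I(r)/I(1)=\exp\{-n\int\log(1-t+rt)H(\mathrm dt)\}$. Hence $I\in\mathscr H$.

*Step 2: choice of the single observations.* Let $\psi(u|x)=\int(1-\mathrm e^{-uv})\rho(\mathrm dv|x)$ and $\omega(t)=t^{1/2}+t^2$. The function $\psi$ is an increasing bijection of $\mathbb R^+$, so we can define $u_j$ by $\psi(u_j)=2^j$, $j\in\mathbb Z$. The function
$$C(x)=\sum_{j\in\mathbb Z}\frac{\psi(u_j|x)}{\omega(2^j)}$$
is $\alpha$-integrable, and by monotonicity
$$u\tau_1(u|x)\le\psi(u|x)\le4C(x)\,\omega(\psi(u))\qquad\text{for all }u>0.$$
Choose $K$ and a set $E$ with $0<\alpha(E)<\infty$ on which $4C\le K$ and $\tau_1(1|\cdot)\ge1/K$.

By Fubini's theorem, for $\alpha$-almost every $x$ there is a sequence $x_1,x_2,\dots$ in $E$ for which Step 1 applies for all $a,m,l$. Fix such an $x$. We may also assume that the measures
$$\pi_r(\mathrm du)=u^{m-1}\tau_m(ru|x)\,\mathrm e^{-\psi(u)}\,\mathrm du$$
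are finite for all $m$ and $r$. For $r=1$ this is the condition $D(1)<\infty$ for $m$ copies of $x$, and the other values of $r$ follow from (4).

*Step 3: $\tau_m(\cdot|x)\in\mathscr H$ for every $m$.* Put $\ell_l(u)=l^{-1}\sum_{i\le l}\log\{u\tau_1(u|x_i)\}$. The functions $\ell_l(u)-\log u$ are convex, locally uniformly bounded above and bounded below at $u=1$. Along a subsequence, $\ell_l$ therefore converges locally uniformly to a continuous function $\ell$. All these functions are at most $\log\{K\omega(\psi)\}$.

For $\lambda>0$, the function $\ell-\lambda\psi$ tends to $-\infty$ at $0$ and at $\infty$, so it attains its maximum. The maximal value is convex in $\lambda$, and each maximizer $u$ gives the subgradient $-\psi(u)$. Choose a point of differentiability $\lambda$. Since $\psi$ is strictly increasing, the maximizer $u^*$ is then unique.

Take $a=1+\lceil\lambda l\rceil$ in (19). Then
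$$I(r)=\int\mathrm e^{l\phi_l}\,\mathrm d\pi_r,\qquad\phi_l=\ell_l-l^{-1}\lceil\lambda l\rceil\psi.$$
Along the subsequence, $\phi_l\to\ell-\lambda\psi$ locally uniformly, and $\phi_l\le\log\{K\omega(\psi)\}-\lambda\psi$. Each $\pi_r$ is finite with a positive continuous density. Hence the normalized measures $\mathrm e^{l\phi_l}\pi_r$ concentrate at $u^*$, and
$$\frac{I(r)}{I(1)}\to\frac{\tau_m(ru^*|x)}{\tau_m(u^*|x)}.$$
By (C) and the scale invariance of $\mathscr H$, we conclude that $\tau_m(\cdot|x)\in\mathscr H$.

*Step 4: inversion.* Drop $x$ from the notation and write
$$-\frac{u\tau_m'(u)}{\tau_m(u)}=c_mu+\int_{[0,\infty)}\frac u{u+b}\,\Lambda_m(\mathrm db).$$
This nondecreasing function is at most $m$. Otherwise $\int_1^\infty u^{m-1}\tau_m(u)\,\mathrm du$ would be finite, whereas it equals $\int\rho(\mathrm dv)\int_v^\infty t^{m-1}\mathrm e^{-t}\mathrm dt=\infty$. So $c_m=0$ and $\Lambda_m$ has mass $|\Lambda_m|\le m$.

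The function $\kappa_m(v)=(m/v)^m\tau_m(m/v)/\Gamma(m)$ then satisfies
$$-\frac{v\kappa_m'(v)}{\kappa_m(v)}=m-|\Lambda_m|+\int_{\mathbb R^+}\frac v{v+m/b}\,\Lambda_m(\mathrm db),$$
so $\kappa_m\in\mathscr H$. For continuous $f$ with compact support in $\mathbb R^+$,
$$\int f(v)\kappa_m(v)\frac{\mathrm dv}v=\int\mathbb E[f(mv/G_m)]\,\rho(\mathrm dv)\to\int f\,\mathrm d\rho.$$
The convergence is dominated, because Markov's inequality bounds the integrand by a constant times $\min\{v,1\}$ for $m\ge2$.

As the $\kappa_m$ are nonincreasing, this convergence shows that they are bounded at every point and eventually bounded away from zero at some point. By (C), a subsequence tends locally uniformly to some $\kappa\in\mathscr H$, and $\rho(\mathrm dv)=v^{-1}\kappa(v)\,\mathrm dv$. □

**Proof of Proposition 4.1.** We have $f_y(\sigma)=\pi^{-1}\operatorname{Re}\mathbb E[(y+\mathrm i(\tilde P(g)-\sigma))^{-1}|\mathbf X]$. Differentiating $n-1$ times and using (7), we see that $f_y^{(n-1)}(\sigma)$ is a positive function times
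$$\cos\Big(\frac{(n-1)\pi}2+n\int\arctan\frac{\sigma-t}y\,H_g(\mathrm dt)\Big).$$
The phase increases strictly from $-\pi/2$ to $n\pi-\pi/2$, so there are exactly $n-1$ zeros.

The density $f_y$ and all its derivatives vanish at $\pm\infty$. By Rolle's theorem, each differentiation adds at least one zero. Hence $f_y^{(j)}$ has exactly $j$ zeros. For $n\ge2$ the density $f_y$ is thus unimodal, and unimodality passes to the weak limit as $y\downarrow0$ ([8], Chapter 1). □

**Proof of Proposition 4.2.** Since $(n+1)s^2=\operatorname{Var}(H_g)$, the upper bound in (10) follows from (9).

For the lower bound, the independence of $U_nT$ and $\tilde P$, followed by the conditional independence of the jumps, gives
$$n(n+1)s^2=\mathbb E\big[(U_n\tilde\mu(g-\hat g))^2|\mathbf X\big]\ge\sum_j\big(g(X_j^*)-\hat g\big)^2\,\mathbb E\big[\operatorname{Var}(U_nJ_j|U_n,\mathbf X)\,|\,\mathbf X\big].$$
As $\kappa$ is completely monotone, the conditional law of $J_j$ is a scale mixture of gamma laws with shape $n_j$. Its variance is therefore at least its squared expectation divided by $n_j$. By Jensen's inequality, the last expectation is at least $(np_j)^2/n_j$.

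For (11), let $w$ be the affine function on $[0,1]$ with $w(0)=(1-\hat g)/(1-\sigma)$ and $w(1)=\hat g/\sigma$. It is positive and decreasing, and $w(\sigma)=1$. Markov's inequality, (5) and the concavity of $\log w$ give
$$\mathbb P[\tilde P(g)\ge\sigma|\mathbf X]\le\exp\Big\{-n\int\log w\,\mathrm dH_g\Big\}\le w(1)^{-n\hat g}\,w(0)^{-n(1-\hat g)}.$$
The second bound in (11) is Pinsker's inequality. □

**Proof of Theorem 4.1.** Let $Q$ be a Dirichlet process with parameter $nH_g$, with random mean $M$ and random variance $V$. We use the known integration by parts formula (cf. [11])

$$n\,\mathbb E[(M-\hat g)f(M)]=\mathbb E[Vf'(M)],\tag{20}$$

valid for $f$ with a bounded continuous derivative.

To verify it, first let $nH_g=\sum_ja_j\delta_{t_j}$, and write $Q_j=\xi_j/\sum_i\xi_i$ with independent gamma variables $\xi_j$ of shapes $a_j$. Integration by parts gives
$$\mathbb E[(\xi_j-a_j)f(M)]=\mathbb E[Q_j(t_j-M)f'(M)].$$
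Multiply by $t_j$, sum over $j$ and use the independence of $\sum_i\xi_i$ and $M$ to obtain (20). The general case follows by discretizing with the functions $q_l$, under which $M$ converges in $L^2$ and $V$ in $L^1$. In particular, $\mathbb EV=ns^2$.

Let $Z$ be standard normal and $h:\mathbb R\to[0,1]$ continuous. Stein's equation $f'(t)-tf(t)=h(t)-\mathbb Eh(Z)$ has a continuously differentiable solution with $|f'|\le2$ ([25], Theorem 3.3.1). Such functions $h$ determine $d_{\rm TV}$. Applying (20) to $f((\cdot-\hat g)/s)$, we bound the left-hand side of (12) by $2\,\mathbb E|V-\mathbb EV|/(ns^2)$.

Since $V=\int(t-\hat g)^2Q(\mathrm dt)-(M-\hat g)^2$,
$$\mathbb E|V-\mathbb EV|\le\Big\{\frac1{n+1}\int(t-\hat g)^4H_g(\mathrm dt)\Big\}^{1/2}+2s^2.$$
An application of (9) completes the proof. □

**Proof of Proposition 4.3.** Put $c_j(u)=n_j-u\,\mathbb E[J_j|U_n=u,\mathbf X]$, so that $\Delta_j=\mathbb E[c_j(U_n)|\mathbf X]-\gamma(X_j^*)$. The function $v^{n_j}\mathrm e^{-uv}\kappa(v|X_j^*)$ vanishes at $0$ and at $\infty$. Integrating its derivative gives
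$$c_j(u)=\gamma(X_j^*)+\mathbb E[\eta(J_j|X_j^*)\,|\,U_n=u,\mathbf X].$$
Hence $\Delta_j\ge0$, and the conditional expectation of $J_j$ is at most $n_j/u$. By Jensen's inequality,

$$c_j(u)-\gamma(X_j^*)\le\min\{n_j,\ \eta(n_j/u\,|\,X_j^*)\}.\tag{21}$$

The posterior density $q$ of $\log U_n$ satisfies
$$q'(t)=q(t)\Big\{\sum_jc_j(\mathrm e^t)-\mathrm e^t\psi'(\mathrm e^t)\Big\}.$$
Choose $t_0\in[\log L,1+\log L]$ with $q(t_0)\le1$. Integrating up to $t_0$ and using $u\psi'(u)\le\psi(u)$, we get
$$\mathbb E\Big[\sum_jc_j(U_n)\,\mathbb 1_{\{U_n\le\mathrm e^{t_0}\}}\Big|\mathbf X\Big]\le1+\psi(\mathrm eL).$$
On the complementary event $U_n>L$, and (21) gives the remaining term in (13). □

**Proof of Theorem 4.2.** By concavity, $\eta(n_j/L|x)\le n_j\eta(1/L|x)$. So (13) and the strong law give, a.s. for every integer $L\ge1$,
$$\limsup_n\frac1n\sum_j\Delta_j\le\int\min\{1,\eta(1/L|x)\}\,P_{\rm tr}(\mathrm dx).$$
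The right-hand side tends to $0$ as $L\to\infty$. Thus $\sum_j\Delta_j=o(n)$.

Let $S$ be the set of atoms of $P_{\rm tr}$. Almost surely the observations outside $S$ are distinct, and the number $k_S$ of distinct observed values in $S$ is $o(n)$. Set $b(x)=1$ on $S$ and $b(x)=1-\gamma(x)>0$ elsewhere. When $X_i=X_j^*$, put $r_i=np_j/n_j\in[0,1]$. Then

$$\frac1n\sum_{i=1}^n|r_i-b(X_i)|\le\frac1n\Big(\sum_j\Delta_j+k_S\Big)\to0.\tag{22}$$

The lower bound in (10) equals $n^{-1}\sum_ir_i^2(g(X_i)-\hat g)^2$. Therefore

$$\liminf_nns^2\ge\min_{c\in\mathbb R}\int b^2(g-c)^2\,\mathrm dP_{\rm tr}>0.\tag{23}$$

Together with the upper bound in (10) and with (12), this proves (i).

By (22), $p_0=1-n^{-1}\sum_ir_i\to\int\gamma\,\mathrm dP^c_{\rm tr}$. Since $p_j\le n_j/n$, the total variation distance between $\hat P$ and the empirical distribution is exactly $p_0$. If $p_0\to0$, then $\hat g\to P_{\rm tr}(g)$ and the upper bound in (10) tends to $\sigma^2_{\rm tr}$. In that case $b=1$ $P_{\rm tr}$-a.e., so (23) gives the matching lower bound. This proves (ii).

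Part (iii) follows from (i), (ii) and the inequality $|\hat g-\bar g_n|\le2p_0\sup|g|$.

For (iv), given $\varepsilon>0$, choose $C_\varepsilon$ such that $\eta(v)\le\varepsilon+C_\varepsilon v$ for all $v$. Taking $L=\lambda\sqrt n$ in (13) gives
$$0\le np_0-\gamma k\le1+\psi(\mathrm e\lambda\sqrt n)+\varepsilon k+C_\varepsilon\sqrt n/\lambda.$$
Since $\psi(u)=o(u)$ and $\lambda$ is arbitrary, $k=o(\sqrt n)$ implies $p_0=o(n^{-1/2})$, and (iii) applies.

Conversely, let $P_{\rm tr}$ be discrete with $k/\sqrt n\not\to0$, and let $g$ be the indicator of $S$ with one atom removed. Then $\sigma^2_{\rm tr}>0$, and $\Delta_j\ge0$ gives $\bar g_n-\hat g\ge\gamma(k-1)/n$. If $\gamma>0$, then $\sqrt n(\bar g_n-\hat g)\not\to0$. By (i) and (ii), this is incompatible with (14). □
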